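# Minimax Regret of Online Learning in Energy Harvesting Mobile Edge Computing: A Cubic Law in the Battery Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge system that runs on renewable energy must decide how much stored energy to spend without knowing the statistics of its workload, network and weather. Post-decision state learning shares each observation among all battery levels, but it learns each of the $S$ environment states separately. In this paper, we determine how much of this dependence on $S$ is unavoidable. For strongly convex delay costs, nondegenerate harvests and an unknown, uniformly mixing Markov environment, the minimax regret over $T$ slots with battery capacity $B$ is

$$\log T+\frac{S}{B^{3}}\log\Big(1+\frac TS\Big),$$

up to a factor that is polylogarithmic in $S$ and $B$ and independent of $T$. The benchmark is the optimal policy for the same battery with known statistics. A larger battery therefore makes learning easier, although it enlarges the state space, and a capacity of order $S^{1/3}$ removes the curse of dimensionality. The upper bound is attained by a post-decision state algorithm that never explores. The lower bound holds for every algorithm. Both rest on a structural theorem: the optimal marginal price of energy follows a cotangent law that depends on the environment through only two numbers.

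## I. Introduction

A renewable-powered edge system can process work locally, which spends energy, or offload it to the cloud, which adds delay. Energy spent now is unavailable later. The right decision thus depends on the future workload, congestion and harvest, whose statistics are rarely known at deployment.

Xu, Chen and Ren [1] modeled this problem as a Markov decision process (MDP) and identified the size of its state space as the main obstacle to learning. Their post-decision state (PDS) algorithm updates all battery levels from each observation. They gave an asymptotic convergence argument and showed good run-time performance in simulations. Their table still has a separate row for each joint state of workload, weather and congestion, and the number $S$ of such states is exponential in the number of monitored quantities.

This leaves open how much cost learning must incur, and whether the curse of dimensionality can really be removed. For general MDPs with exogenous inputs it cannot, since polynomial dependence on $S$ is necessary [5]. We show that for energy harvesting systems the answer depends on the battery. The contributions are as follows.

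- We prove that the optimal marginal price of stored energy is close to an explicit cotangent function of the battery level (Theorem 1). At distance $d$ from the empty and full levels, the environment state moves this price by only $O(d^{-2})$.
- We give a PDS algorithm whose regret is at most $C\log^{14}(S(B+2))\,\Psi$ (Theorem 2), where
$$\Psi=\log T+SB^{-3}\log(1+T/S).$$
The bound holds for all $S\ge1$, $B\ge1$ and $T\ge2$. It has no additional burn-in term, and it covers horizons in which most states are never visited.
- We prove that every algorithm has worst-case regret at least $c\Psi$ (Theorem 3). The exponent $3$ is therefore exact. In contrast, the row-by-row scheme of [1] incurs regret at least $c\min(S,T)$ for every battery size.

Section II reviews related work. Sections III and IV give the model and the learning problem. Section V presents the algorithm, and Section VI analyzes it. Section VII proves the lower bound, and Section VIII concludes.

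## II. Related Work

Post-decision states are a standard tool of approximate dynamic programming [2], and batch updates over the controlled state appear in [1], [3]. The same structure is now studied under the name of exogenous MDPs [4]–[6]. Maran, Salaorni and Restelli [5] prove regret $\tilde O(H^2\sqrt{SK}+H^3S^2)$ over $K$ episodes of length $H$, and a lower bound $\Omega(\sqrt{SK})$. Liang et al. [6] show that exploration is unnecessary under linear function approximation. These results remove the dependence on the number of controlled states. In our more structured setting, enlarging the controlled state space also reduces the dependence on $S$.

Sakulkar and Krishnamachari [7] give instance-dependent regret bounds for finite energy harvesting models. Asgari and Neely [8] obtain $\sqrt T$ regret for adversarial storage control against a class of policies. Wang, Blanchet and Glynn [9] show how curvature in the action yields fast rates in discounted control, and the quadratic bound in our Lemma 1(c) is an instance of their argument. To our knowledge, the trade-off between $S$ and $B$ proved here is new.

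With known statistics, inverse-square trade-offs between buffer size and cost go back to Berry and Gallager [10]; see [11] for batteries. Lifshits and Setterqvist [12] found the cotangent drift as the optimal way to follow a Brownian motion within a band. An inverse-distance repulsion also appears in storage trading with known i.i.d. prices [13]. The cotangent shape is thus known. What we need, and prove, is a pointwise error bound for it in discrete time that is uniform over Markov environments.

We also borrow the marginal price equation of commodity storage theory [14], perturbed test functions [15], and the idea of cross-fitting [16].

## III. System Model

We use a convex, continuous-energy version of the model of [1]. Fix $\delta\in(0,1/4]$. Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\delta$.

| Symbol | Meaning |
|---|---|
| $x_t\in\mathcal X$ | environment state, one of $S$ values |
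| $g_t$, $u_t$ | harvested energy, energy drawn from the battery |
| $b_t$, $y_t=b_t-u_t$ | battery level before and after the decision |
| $D(x,q)$ | energy demand at marginal price $q$ |
| $p(x,y)$ | optimal post-decision price |
| $p^*$ | price at which mean demand equals mean harvest |

### A. Workload model

The observed state $x_t$ collects workload, congestion and weather. It is a Markov chain with unknown kernel $P$ and stationary law $\nu$.

**(A1)** For some integer $\tau\le1/\delta$, any two rows of $P^\tau$ are within $1/2$ in total variation. Also, $\nu(x)\ge\delta/S$ for all $x$.

### B. Delay cost model

For a given energy budget, offloading and autoscaling can be optimized within the slot [1]. This leaves a known cost $\mathsf c(x,u)$, convex and non-increasing in the battery draw $u$. We normalize the price of backup energy to $1$ and describe the cost by its demand curve:

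$$\mathsf c(x,u)=\int_0^1(D(x,q)-u)^+\,dq.$$

The load $D(x,1)$ is mandatory, and any shortfall is bought from the backup supply. Further energy reduces delay, with marginal saving $q$ at $u=D(x,q)$. An additive term depending only on $x$ would not affect regret.

**(A2)** $D(x,\cdot)\in C^2[0,1]$, with $\delta\le D\le1-\delta$, $\ \delta\le-\partial_qD\le1/\delta$ and $|\partial_q^2D|\le1/\delta$.

We extend $D(x,\cdot)$ by constants outside $[0,1]$.

### C. Power model

Given $x_t=x$, the harvest $g_t\in[0,1]$ and the next state are independent of each other and of the past. The harvest is observed after the decision and has an unknown density $P_g(\cdot|x)$. We write $\mathbb E_x$ for expectation over the pair $(g,x')$, and put

$$\mu(q)=\sum_x\nu(x)\,\mathbb E_x[g-D(x',q)].$$

**(A3)** $\delta\le P_g(g|x)\le1/\delta$ on $[0,1]$, and $\mu(p^*)=0$ for some $p^*\in[\delta,1-\delta]$.

The last condition says that green energy is scarce but exceeds the mandatory load on average.

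### D. Battery model

The capacity $B\ge1$ is measured in units of the largest one-slot harvest, and

$$b_{t+1}=\min(b_t-u_t+g_t,\,B).$$

Unlike [1], we charge backup only for the shortfall and omit battery depreciation.

## IV. Problem Formulation

**Actions.** In state $(x,b)$ the system chooses $u\in[b\wedge D(x,1),\,b\wedge D(x,0)]$, where $\wedge$ denotes the minimum. Hence $y_t\in\mathcal Y=[0,B-\delta]$ and $|y_{t+1}-y_t|\le1$.

**Cost function.** We use the long-run average cost. Lemma 1 constructs a bounded solution of the Bellman equations

$$H(x,b)=\min_u\{\mathsf c(x,u)+V(x,b-u)\},\qquad J+V(x,y)=\mathbb E_xH\big(x',(y+g)\wedge B\big).\tag{1}$$

Thus $J$ is the optimal average cost with known statistics.

**Policy and regret.** A learning policy knows $D$, $B$ and $\delta$, and chooses $u_t$ from its observations, possibly at random. Its regret is

$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mathsf c(x_t,u_t)+V(x_t,y_t)-H(x_t,b_t)\ge0 .$$

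By (1),

$$R_T=\mathbb E\Big[\sum_{t=1}^T\mathsf c(x_t,u_t)-TJ+H(x_{T+1},b_{T+1})-H(x_1,b_1)\Big].\tag{2}$$

This is the total extra cost of using the learner, instead of the optimal policy, during the first $T$ slots. The terms in $H$ prevent a policy from gaining by draining the battery at the end. The minimax regret is the smallest worst-case value of $R_T$ over all systems satisfying (A1)–(A3) and all initial states.

## V. Post-Decision State Based Online Learning

### A. Post-decision prices

We work with the price $-\partial_yV$ in place of $V$. A *table* is a bounded measurable function $U$ on $\mathcal X\times\mathcal Y$. It is *monotone* if it is non-increasing in $y$. For real $b$ and $y$, define

$$\Phi U(x,b)=\mathbf 1\{b\le B\}\cdot\mathrm{Leb}\big\{q\in[0,1]:\ D(x,q)>b\ \text{ or }\ q<U(x,b-D(x,q))\big\},\tag{3}$$

$$\mathcal TU(x,y)=\mathbb E_x\Phi U(x',y+g).$$

The map $\Phi$ preserves order. If $U$ is monotone, the set in (3) is an interval starting at $0$, $\Phi U$ is non-increasing in $b$, and

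$$0\le\Phi(U+\alpha)-\Phi U\le\alpha\qquad(\alpha\ge0).\tag{4}$$

If $U$ is also continuous and $1\le b\le B$, then $q=\Phi U(x,b)$ solves $q=[U(x,b-D(x,q))]_0^1$, where $[\cdot]_0^1$ denotes clipping. The *greedy action* for a monotone table is $b\wedge D(x,\Phi U(x,b))$.

**Lemma 1.**

(a) *There is a monotone table $p=\mathcal Tp$ with values in $[0,1]$, and (1) has a solution with $-\partial_yV=p$. Extended to all real $y$ by $p=\mathcal Tp$, it is $1/\delta$-Lipschitz, with $p(x,0)\ge\delta^2$ and $p(x,B)=0$.*

(b) *Let $\mathcal T_i$, indexed cyclically, be finitely many operators of the form $\mathcal T$ with arbitrary laws for $(g,x')$. Let monotone tables satisfy $p_i=\mathcal T_ip_{i+1}$. If tables $U_i$ satisfy $\mathcal T_iU_{i+1}\le U_i-a$ for some $a>0$, then $p_i\le U_i$. If they satisfy $\mathcal T_iU_{i+1}\ge U_i+a$, then $p_i\ge U_i$.*

(c) *Let $u^*$ be the greedy action for $p$ at $(x,b)$. Every action has $\Delta\ge\frac\delta2(u-u^*)^2$. If $u$ is greedy for a monotone $U$ with $|U-p|(x,\cdot)\le e$ on $[b-1,b]\cap\mathcal Y$, then $|u-u^*|\lesssim e$ and $\Delta\lesssim e^2$.*

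*Proof.* (a) The iterates $\mathcal T^j0$ increase, and their limit $p$ is a fixed point by monotone convergence. The function $\Phi p$ is non-increasing, equals $1$ for $b<\delta$, and vanishes for $b>B$. With (A3), this gives the stated bounds.

Put $V(x,y)=v(x)-\int_0^yp(x,z)\,dz$ and define $H$ by (1). Let $q=\Phi p(x,b)$. Then $u^*$ minimizes $\mathsf c(x,u)+qu$, and $b-u^*$ minimizes $V(x,y)+qy$ over $\mathcal Y$. So $u^*$ attains the minimum in (1), and $-q$ is a subgradient of $H(x,\cdot)$ at $b$. It follows that $\mathbb E_xH(x',(y+g)\wedge B)-V(x,y)$ does not depend on $y$. It equals $(Pv-v)(x)$ plus a bounded function of $x$ that does not involve $v$. Solving the Poisson equation for $v$ makes it a constant $J$.

(b) If $t=\sup(p_i-U_i)>0$, then (4) gives $p_i\le\mathcal T_i(p_{i+1}-t)+t\le U_i-a+t$, a contradiction. The other case is symmetric.

(c) The cost is $\delta$-strongly convex on the action set and $V$ is convex, which gives the first claim. The greedy action minimizes $\mathsf c(x,u)-\int_0^{b-u}U(x,z)\,dz$, so $\Delta\le e|u-u^*|$. Combining the two inequalities gives the rest. ∎

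Two constants will describe the fluctuations of the battery. Let $Z_t=g_t-D(x_{t+1},p^*)$ and, under the stationary law, set

$$\kappa=\mu'(p^*),\qquad\sigma^2=\sum_{j\in\mathbb Z}\mathbb E[Z_0Z_j],\qquad A=\sigma^2/\kappa.$$

We also define

$$\omega=\frac{\pi}{B+2},\qquad k(y)=\omega\cot\omega(y+1),\qquad r(y)=\frac{\omega}{\sin\omega(y+1)}.$$

On $[0,B]$ we have $r(y)\asymp1/(1+\min(y,B-y))$. Moreover $k'=-r^2$, $r'=-kr$ and $k^2=r^2-\omega^2$.

### B. The algorithm

Let $\ell=\lceil C_0\log(S(B+2))\rceil$ and $n_0=C_1S\ell^{14}$, where $C_0$ and then $C_1$ are sufficiently large constants. The first action is arbitrary. For $n=1,2,4,\dots$, the algorithm builds a table $\hat p$ from the first $n$ transitions and acts greedily for it in slots $n+1,\dots,2n$.

**Step 1 (pooled table, if $n<n_0$).** Let $\hat p^*\in[0,1]$ minimize $|\sum_{t\le n}(g_t-D(x_{t+1},q))|$ over $q$. With $\hat Z_t=g_t-D(x_{t+1},\hat p^*)$, set

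$$\hat\kappa=-\frac1n\sum_{t\le n}\partial_qD(x_t,\hat p^*),\qquad\hat\sigma^2=\Big(\frac1n\sum_{|t-t'|\le\ell}\hat Z_t\hat Z_{t'}\Big)^+,\qquad\hat p(x,y)=\Big[\hat p^*+\frac{\hat\sigma^2}{\hat\kappa}k(y)\Big]_0^1 .$$

**Step 2 (splitting, if $n\ge n_0$).** Let $n_1(x)$ count the visits to $x$ in the first $n/2$ slots, and put $N(x)=\lfloor n_1(x)/(4\ell)\rfloor$. Take the first $\ell N(x)$ transitions out of $x$ in the next $n/2$ slots, and deal them into $\ell$ folds of size $N(x)$. If some $N(x)=0$ or there are too few transitions, use the pooled table.

**Step 3 (cyclic batch update).** Let $\hat{\mathcal T}_iU(x,y)$ be the average of $\Phi U(x',y+g)$ over the samples $(g,x')$ of state $x$ in fold $i$. Iterating from zero gives, as in Lemma 1(a), monotone tables with

$$\hat p_i=\hat{\mathcal T}_i\,\hat p_{i+1}\qquad(i\bmod\ell).$$

Use $\hat p=\hat p_1$.

The folds make any $\ell$ consecutive Bellman updates independent. The environment mixes within that many steps, so the errors made at different states average out.

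## VI. Algorithm Analysis

The intuition for the cubic law is as follows. At distance $d$ from an endpoint, state-specific knowledge changes the price by $d^{-2}$ and the cost by $d^{-4}$. The battery spends a fraction of about $d^2/B^3$ of its time there. Summing over $d$ gives $B^{-3}$. This section proves the estimates behind that intuition.

### A. Structure of the Optimal Policy

For a function $h$ on $\mathcal X$, let $\mathcal Gh=\sum_{j\ge0}(P^jh-\nu h)$. By (A1), $\|\mathcal Gh\|_\infty\lesssim\|h\|_\infty$ and $h+P\mathcal Gh-\mathcal Gh=\nu h$. With $Z=g-D(x',p^*)$, define

$$\psi(\cdot,q)=\mathcal G\big(\mathbb E_\cdot[g-D(x',q)]\big),\qquad w(x)=\mathbb E_x\big[Z^2/2+Z\psi(x',p^*)\big],\qquad\phi=\mathcal Gw.$$

These functions are bounded, and $\psi$ is Lipschitz in $q$. Under the stationary law,

$$\sigma^2=2\nu w=\mathbb E\big(Z+\psi(x',p^*)-\psi(x,p^*)\big)^2\ge\min_x\mathrm{Var}(g|x)\ge\delta/12 .$$

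Thus $\sigma^2,\kappa,A\asymp1$.

**Lemma 2.** *For $F\in C^3$ and a reference function $f\in C^1$, put*

$$F^\sharp(x,y)=F(y)+\psi(x,p^*+f(y))F'(y)+\phi(x)F''(y).$$

*Let $y'$ be random with $|y'-y|\le1$, and let $e=\mathbb E_x|y'-y-g+D(x',p^*+f(y))|$. Then*

$$\mathbb E_xF^\sharp(x',y')-F^\sharp(x,y)=\mu(p^*+f)F'+\tfrac{\sigma^2}2F''+O\big((e+\|f'\|)\|F'\|+(e+\|f\|)\|F''\|+\|F'''\|\big),$$

*where the main terms are evaluated at $y$ and the norms are suprema over $[y-1,y+1]$.*

*Proof.* Write $W=y'-y$ and $q=p^*+f(y)$. Up to $O(\|f'\|\|F'\|+\|F'''\|)$, Taylor's formula gives

$$F^\sharp(x',y')=F+\big(W+\psi(x',q)\big)F'+\big(W^2/2+W\psi(x',q)+\phi(x')\big)F''.$$

By the Poisson equations, the two brackets have means $\psi(x,q)+\mu(q)+O(e)$ and $\phi(x)+\sigma^2/2+O(e+|f|)$. ∎

**Theorem 1 (cotangent law).** *For all $x$ and $y\in[0,B]$,*

$$|p(x,y)-p^*-Ak(y)|\lesssim r(y)^{7/4}.$$

*Proof.* We begin with the upper bound. We choose a large constant $M$, and then a much larger constant $K$. Within this proof, $k$ and $r$ refer to the interval $(0,B+K)$. That is, $k=\omega\cot\omega y$ and $r=\omega/\sin\omega y$ with $\omega=\pi/(B+K)$. Put

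$$a=Mr^{7/4},\qquad f=Ak+a,\qquad U=p^*+f^\sharp,$$

with $f$ as its own reference function. Let $y_0$ be the least $y$ with $a(y)=2$. On $[y_0,B]$ we have $a\le2$, so $r$ is as small as we wish. Also $|f^{(j)}|\lesssim(r+a)r^j$ for $j\le3$, uniformly in $M$ and $K$. Consequently $U>1$ on $[y_0-1,y_0]$, and $U\ge0$ on $[y_0-1,B+1]$.

For $y\in[y_0,B-\delta]$, let $y'\in[y-1,y+1]$ solve $y'=y+g-D(x',U(x',y'))$. The right side is a contraction in $y'$. We claim that

$$\Lambda:=\mathbb E_xU(x',y')-U(x,y)<0.\tag{5}$$

Lemma 2 applies with $e\lesssim(r+a)r$ and gives

$$\Lambda=\mu(p^*+f)f'+\tfrac{\sigma^2}2f''+O\big(r^2(r+a)^2\big).\tag{6}$$

Since $\kappa A=\sigma^2$, direct differentiation gives

$$\kappa ff'+\tfrac{\sigma^2}2f''=-\tfrac{\sigma^2}8a\big(r^2+\tfrac74k^2\big)-\tfrac74\kappa ka^2.$$

Using $\mu(p^*+f)=\kappa f+O(f^2)$, we obtain

$$\Lambda\le-\tfrac{\sigma^2}8ar^2-\tfrac74\kappa ka^2+O\big(r(r+a)^3\big).\tag{7}$$

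Fix a small $c_1$, and then a small $c_2$, both independent of $M$ and $K$. Whenever $a>c_1r$, we have $r>(c_1/M)^{4/3}$. For large $K$ this puts $y$ in the left half of the interval, with $k\ge r/2$. There are three cases.

- If $a\le c_1r$, the second term of (7) is at most $\sigma^2ar^2/16$ in size. The error is $O(r^4)=O(ar^2/M)$. So $\Lambda<0$.
- If $c_1r<a\le c_2$, the second term is at most $-\frac78\kappa ra^2$. The error is $O(c_2ra^2)$. So $\Lambda<0$.
- If $a>\max(c_1r,c_2)$, then $\mu(p^*+f)\ge c$ and $f'\le-cr$. By (6), $\Lambda\le-cr+Cr^2<0$.

This proves (5). Now suppose that $p-U$ has a positive maximum $t$ on $\mathcal X\times[y_0-1,B-\delta]$, attained at $(x,y)$. Then $y>y_0$. We show that

$$\Phi p(x',y+g)\le U(x',y')+t.$$

If $y+g>B$, the left side is zero. Otherwise, any $q>U(x',y')+t$ satisfies $y+g-D(x',q)\ge y'$. Hence $p(x',y+g-D(x',q))\le p(x',y')<q$, and $q$ is outside the set in (3). Averaging and using (5) gives $p(x,y)<U(x,y)+t$, a contradiction. Thus $p\le U$ on this range.

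For the lower bound, use the interval $(-K,B)$ and $f=Ak-a$, and let $y_0$ be the largest $y$ with $a(y)=2$. The reflected calculation gives $\Lambda>0$ on $[0,y_0]$. Also $U<0$ on $[y_0,y_0+1]$, and $U\le1$ on $[-1,y_0+1]$. Suppose that $U-p$ has a positive maximum $t$ on $\mathcal X\times[0,y_0+1]$, attained at $(x,y)$. Then $y<y_0$ and $y+g\le B$. If $0\le q<U(x',y')-t$, then $z=y+g-D(x',q)\le y'$, so either $z<0$ or $p(x',z)\ge p(x',y')>q$. Hence $\Phi p(x',y+g)\ge U(x',y')-t$, and averaging again gives a contradiction.

Finally, the derivative of $k$ with respect to either endpoint of its interval is $O(r^2)$. Away from bounded neighborhoods of $0$ and $B$, both barriers therefore equal $p^*+Ak+O(r^{7/4})$ in the original notation. Inside those neighborhoods $r\gtrsim1$, and the theorem is trivial. ∎

From now on, the reference function is $f=Ak$. Let $\mathcal LF=\sigma^2(kF'+F''/2)$. Suppose that $y\in[2,B-2]$ and $|F^{(j)}|\lesssim r^{\gamma+j}$ for $j=1,2,3$. Suppose also that the next action differs from the optimal one by $e$ in expected absolute value. Lemma 2 and Theorem 1 then give, for the next post-decision level $y'$,

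$$\mathbb E_xF^\sharp(x',y')-F^\sharp(x,y)=\mathcal LF(y)+O\big(r^{\gamma+1}(r^{7/4}+e)\big).\tag{8}$$

We will combine this with the identity

$$\mathcal Lr^\gamma=\tfrac{\sigma^2\gamma}2\,r^\gamma\big((\gamma-1)r^2+(2-\gamma)\omega^2\big).\tag{9}$$

**Lemma 3.** *The slope $s=-\partial_yp$ satisfies $s(x,y)\asymp r(y)^2$ for almost every $y\in[-\delta/2,B]$. On the same interval, $|p(x,y)-p(\tilde x,y)|\lesssim r(y)^2$ for all $x,\tilde x$.*

*Proof.* First let $y$ be within a fixed distance of $0$ or $B$. We know that $s\le1/\delta$. By the lower bound on the density, and since $\delta\le D\le1-\delta$,

$$s(x,y)\ge\delta\,\mathbb E_x\big[\Phi p(x',y+)-\Phi p(x',y+1)\big]\ge\delta\,\mathbb E_x\int_{[y-\delta,y+\delta]\cap[0,B]}s(x',z)\,dz.$$

Iterating a bounded number of times gives, for each fixed $R$,

$$s(x,y)\ge c_R\min_{x'}\big[p(x',(y-R)^+)-p(x',y+R)\big].$$

Fix a large constant $K$. If $B\le4K$, take $R=4K+1$, so that the bracket is at least $\delta^2$. Otherwise take $R$ so that the window contains $[K,2K]$ or $[B-2K,B-K]$. By Theorem 1, the bracket is then at least $c/K-CK^{-7/4}>0$. Thus $s\asymp1$ near the endpoints.

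Now consider the region $\{r\le r_0\}$, for a small constant $r_0$. There $p(x,y)=\mathbb E_xp(x',y')$, where $y'+D(x',p(x',y'))=y+g$. The level $y'$ is a bi-Lipschitz function of $y+g$, so it has a density. Differentiating gives

$$s(x,y)=\mathbb E_x\,\vartheta\big(s(x',y')\big),\qquad\vartheta(z)=\frac z{1+\kappa'z},\qquad\kappa'=-\partial_qD(x',p(x',y'))\asymp1.$$

Let $W=(r^2)^\sharp\asymp r^2$. By (8) and (9), $\mathbb E_xW(x',y')-W(x,y)\asymp r^4$. For $\lambda>0$,

$$\lambda W-\vartheta(\lambda W)\asymp\min(\lambda^2r^4,\lambda r^2).$$

Since $r_0$ is small, $\mathbb E_x\vartheta(\lambda W(x',y'))-\lambda W(x,y)$ is at most $-c\lambda r^4$ for large $\lambda$, and at least $c\lambda r^4$ for small $\lambda$.

Choose a large constant $\lambda$ such that $s\le\lambda W$ at the points outside the region and within distance $1$ of it. If the essential supremum $t$ of $s-\lambda W$ over the region were positive, then $s\le\lambda W+t-c\lambda\omega^4$ there, because $\vartheta$ is increasing and $1$-Lipschitz. This is a contradiction. A small constant $\lambda$ gives the lower bound in the same way.

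For the last claim, assume that $y$ is at distance at least $\tau+2$ from the endpoints, since it is trivial otherwise. Following the optimal policy for $\tau$ steps gives

$$p(x,y)=\mathbb E\,p(x_\tau,y_\tau)=\sum_{x'}P^\tau(x,x')p(x',y)+O(r^2).$$

By (A1), the oscillation of $p(\cdot,y)$ is at most half of itself plus $O(r^2)$. ∎

The next lemma builds the tables between which the learned price will be trapped.

**Lemma 4.** *For $\alpha>0$ and $y\in[-\delta/2,B-\delta/2]$,*

$$\mathcal T(p+\alpha)\le p+\alpha-c\alpha r^2,\qquad\mathcal T(p-\alpha)\ge p-\alpha+c\alpha r^2.\tag{10}$$

*Let $j_0=\lceil\log_2(B+2)\rceil$, $\varepsilon>0$ and $0<\eta\le\delta/(2j_0)$. There are monotone tables $U^\pm$, with slope and oscillation over $x$ both $O(r^2)$, such that*

$$|U^\pm-p|\le\varepsilon+Cj_0\eta r^2,\qquad\pm(U^\pm-\mathcal TU^\pm)\gtrsim\varepsilon r^2+\eta r^4 .$$

*Proof.* Let $U$ be $p$ or $p-\alpha$. Suppose that $q_0=\Phi U(x,b)$ is less than $q_1=\Phi(U+\alpha)(x,b)$. By (3), the points $z_i=b-D(x,q_i)$ lie in $\mathcal Y$, with $q_0\ge U(x,z_0)$ and $q_1\le U(x,z_1)+\alpha$. Since $z_1-z_0\ge\delta(q_1-q_0)$, Lemma 3 gives $q_1-q_0\le\alpha/(1+cr^2)$. Averaging proves (10).

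For $0\le\beta\le\delta/2$, inclusion of the sets in (3) gives

$$\Phi[p(\cdot,\cdot-\beta)+\alpha](x,b)\le\Phi[p+\alpha](x,b-\beta),$$

$$\Phi[p(\cdot,\cdot+\beta)-\alpha](x,b)\ge\Phi[p-\alpha](x,b+\beta).$$

So these shifted tables satisfy the corresponding inequalities in (10). With $\alpha_j=\varepsilon+\eta4^{-j}$, define

$$U^+(x,y)=\min_{0\le j\le j_0}\{p(x,y-j\eta)+\alpha_j\},\qquad U^-(x,y)=\max_{0\le j\le j_0}\{p(x,y+j\eta)-\alpha_j\}.$$

Lemma 3 gives the slope and oscillation bounds. Taking $j=j_0$ bounds $|U^\pm-p|$.

Let $j$ attain the minimum at $(x,y)$. If $j\ge1$, comparison with $j-1$ gives $c\eta r^2\le3\eta4^{-j}$. Thus $\alpha_j\gtrsim\varepsilon+\eta r^2$, which also holds if $j=0$. Since $\mathcal T$ preserves order, $\mathcal TU^+(x,y)\le U^+(x,y)-c\alpha_jr^2$. The argument for $U^-$ is symmetric. ∎

### B. Battery State Distribution

**Lemma 5.** *Let $I$ be a block of $n$ consecutive slots, started from any state.*

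(a) *If the actions are greedy for a monotone table with $|U-p|\le\varepsilon+O(r^{7/4})$, then*

$$\mathbb E\sum_{t\in I}r(y_t)^{7/2}\lesssim1+n\varepsilon^2+n/B^3.$$

(b) *There is a constant $r_1>0$ such that, for every policy and $1\notin I$,*

$$n/B^3\lesssim1+\sum_{t\in I}\big(\Pr(r(y_{t-1})>r_1)+\mathbb E\Delta_t\big).$$

*Proof.* (a) Let $F=r-\omega^2/(2r)-r^{3/2}$. By (9) and $r\ge\omega$,

$$\mathcal LF\le\tfrac34\sigma^2\omega^3-\tfrac38\sigma^2r^{7/2}.$$

By Lemma 1(c), the error in (8) is $O(r^{15/4}+\varepsilon^2)$. For a small constant $r_0$, the expected increment of $F^\sharp$ on $\{r\le r_0\}$ is therefore at most $C\omega^3+C\varepsilon^2-cr^{7/2}$. Also $r/4\le F^\sharp\le2r$ on $\{r\le2r_0\}$.

Put $G=\min(F^\sharp,r_0/4)$ on $\{r\le2r_0\}$, and $G=r_0/4$ elsewhere. Where $G=r_0/4$, its increment is nonpositive. Where $G<r_0/4$, which includes $\{r<r_0/8\}$, its increment is at most that of $F^\sharp$. Summing over $I$ proves the bound for the terms with $r<r_0/8$.

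The remaining levels lie within a constant distance $K$ of an endpoint. If $B\le2K+4$, the claim is trivial. Otherwise, whatever the action, each slot moves such a level inward by between $\delta/2$ and $1$ with probability at least $\delta^2/2$. With constant probability, it therefore reaches a distance in $(K,K+1]$ within a bounded number of slots. In that strip $c\le r<r_0/8$. The expected time near the endpoints is thus at most a constant times one plus the expected time in the strip, which is already bounded.

(b) Let $F=r+r^{3/2}$, so that $\mathcal LF\gtrsim\omega^3+r^{7/2}$. The error in (8) is $O(r^{15/4}+e^2)$. By Lemma 1(c), $e^2$ is at most a constant times the conditional mean of $\Delta_t$. For small $r_1$, the expected increment of $F^\sharp$ is thus at least $c\omega^3-Ce^2$ on $\{r\le r_1\}$. Elsewhere it is at least $-C$, because $F^\sharp$ is bounded. Summing over $I$ proves the claim. ∎

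### C. Regret of the PDS Learning Algorithm

We first bound the error of the pooled table.

**Lemma 6.** *If $n<n_0$, then with probability at least $1-1/n$,*

$$|\hat p-p|\lesssim\ell^{5/2}n^{-1/2}+r^{7/4}.$$

*Proof.* Here $\log n\lesssim\ell$. Consider a sum of at most $n$ bounded terms, the $t$-th depending on transitions $t,\dots,t+j$. By (A1), its Doob martingale has increments $O(j+1)$. By Azuma's inequality, the sum is within $O((j+1)\sqrt{n\ell})$ of its mean, except with probability $e^{-C\ell}$.

Apply this to $Z_t$, to $\partial_qD(x_t,p^*)$, and to $Z_tZ_{t+j}$ for $j\le\ell$. Since $-\partial_qD\ge\delta$, we get $|\hat p^*-p^*|\lesssim\sqrt{\ell/n}$. The same bound follows for $|\hat\kappa-\kappa|$.

In $\hat\sigma^2$, replacing $\hat Z_t$ by $Z_t$ costs $O(\ell^{3/2}n^{-1/2})$, and the fluctuations total $O(\ell^{5/2}n^{-1/2})$. The bias is $O(\ell^2/n+2^{-\ell/\tau})$, which is of no larger order when $C_0$ is large. Theorem 1 completes the proof. ∎

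For the cyclic table we use two concentration bounds.

The first is [17, Theorem 3]. For an ergodic chain with $1/8$-mixing time $t_{\rm mix}$ and any initial law, the number of visits to $x$ in $m$ steps lies in $[\frac12m\nu(x),\frac32m\nu(x)]$, except with probability at most $C(\min\nu)^{-1/2}e^{-cm\nu(x)/t_{\rm mix}}$.

For the second, let $X_j(y)$ be independent random non-increasing functions, with $X_j$ taking values in a fixed interval of length $a_j$. For $L\ge1$, with probability at least $1-e^{-L}$,

$$\sup_y\Big|\sum_j\big(X_j(y)-\mathbb EX_j(y)\big)\Big|\lesssim\Big(L\sum_ja_j^2\Big)^{1/2}.\tag{11}$$

Indeed, up to a constant, $X_j/a_j$ is an average of indicators of initial intervals, and such intervals are nested. Jensen's inequality, symmetrization and Doob's maximal inequality bound the mean of the supremum. McDiarmid's inequality gives the tail.

**Lemma 7.** *Let $L\ge\ell$ and $n\ge C_1SL^{14}$. With probability at least $1-e^{-L}$,*

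$$|\hat p-p|\lesssim\frac L{\sqrt n}+L^7\sqrt{\frac Sn}\;r^2\qquad\text{on }\mathcal X\times\mathcal Y.$$

*Proof.* Put $\rho=\sqrt{S/n}$, so that $L^7\rho$ is small. We use $O(\ell^2SB)$ events below. Each is taken at confidence $1-e^{-CL}$, so a union bound applies.

*1) The samples.* By [17], the visit counts in both halves lie in $[n\nu(x)/4,\,3n\nu(x)/4]$. Step 2 then succeeds, with $N(x)\gtrsim n\nu(x)/\ell$. Condition on the first half. Generate the rest of the chain from independent stacks of i.i.d. transitions, one stack per state, and define the folds from the stacks. These folds are independent, and they agree with those of the algorithm when Step 2 succeeds.

*2) Mixing of the empirical chain.* Let $\hat P_i$ be the empirical kernel of fold $i$ on $\mathcal X$. For a measure $m$, put $\|m\|^2=\sum_xm(x)^2/\nu(x)$. Let $m_j$ be a fixed row of $\hat P_i\cdots\hat P_{i+j-1}$. We claim that

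$$\|m_{\ell-1}\|\lesssim1.\tag{12}$$

Given $m_j$, the difference $m_{j+1}-m_jP$ is a sum of independent centered vectors. For each $x$ there are $N(x)$ of them, each of norm $O(m_j(x)\sqrt S/N(x))$. A second-moment bound and McDiarmid's inequality give

$$\|m_{j+1}-m_jP\|\lesssim L\rho\,\|m_j\|.$$

The kernel $P$ is a contraction in this norm. The operator $P^h-\mathbf 1\nu$ has norm at most $2$ on $L^1(\nu)$, and at most $2\cdot2^{-\lfloor h/\tau\rfloor}$ on $L^\infty(\nu)$. By interpolation, its $L^2(\nu)$ norm is at most $1/4$ for some constant $h$. Hence $\|m_{j+h}\|\le1+\|m_j\|/2$. Since $\|m_0\|\le\sqrt{S/\delta}$, (12) follows when $C_0$ is large.

*3) A random correction.* Let $U$ be either table of Lemma 4, with $\varepsilon=C'L/\sqrt n$ and $\eta=C'L^6\rho$. The constant $C'$ is chosen at the end, and $C_1$ is then taken so large that $\varepsilon$ and $j_0\eta$ are small. The implied constants in parts 3 and 4 do not depend on $C'$.

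Let $Y(x,b)$ be the post-decision level of the greedy action for $U$ at $b\wedge B$. Let $K_iF(x,y)$ be the average of $F(x',Y(x',y+g))$ over fold $i$. Define

$$\xi_i=\hat{\mathcal T}_iU-\mathcal TU,\qquad\chi_i=\sum_{j=0}^{\ell-2}K_i\cdots K_{i+j-1}\xi_{i+j},\qquad\zeta_i=K_i\cdots K_{i+\ell-2}\,\xi_{i+\ell-1}.$$

Then

$$\xi_i+K_i\chi_{i+1}=\chi_i+\zeta_i.\tag{13}$$

As $y$ ranges over a unit interval and $(g,x')$ varies freely, $\Phi U(x',y+g)$ stays in an interval of length $O(r(y)^2)$. This follows from Lemma 4 away from the endpoints, and it is trivial near them. By (11),

$$|\xi_i|\lesssim L\rho r^2,\qquad\|\chi_i\|_\infty\lesssim L^2\rho.$$

Call $y$ *deep* if $\min(y,B-y)\ge3\ell$. Within distance $\ell+1$ of a deep point, $r$ varies by a bounded factor and $U\in[\delta/2,1-\delta/2]$. There we also have $\Phi U(x,b)=U(x,Y(x,b))$, and $Y$ is non-decreasing and $1$-Lipschitz in $b$. Thus, within distance $1$ of a deep point,

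$$|\chi_i|\lesssim L^2\rho r^2,\qquad\mathrm{Lip}(\chi_i)\lesssim Lr^2.\tag{14}$$

To bound $\zeta_i(x,\cdot)$, condition on all folds except fold $i+\ell-1$. The product $K_i\cdots K_{i+\ell-2}$ averages over paths whose weights do not depend on $y$. The paths that end at $\tilde x$ have total weight $m_{\ell-1}(\tilde x)$. On a unit interval of deep points, each remaining sample at $\tilde x$ therefore contributes a non-increasing function of $y$, with range of length $O(r^2m_{\ell-1}(\tilde x)/N(\tilde x))$. The function $\zeta_i(x,\cdot)$ is the centered sum of these contributions. By (11) and (12),

$$|\zeta_i|\lesssim r^2\Big(L\sum_{\tilde x}\frac{m_{\ell-1}(\tilde x)^2}{N(\tilde x)}\Big)^{1/2}\lesssim\frac{Lr^2}{\sqrt n}\qquad\text{at deep points.}\tag{15}$$

This is where the factor $\sqrt S$ disappears.

*4) Linearization.* Let $y$ be deep, $b=y+g$, $q_0=\Phi U(x',b)$ and $y'=Y(x',b)$. Let $a$ be the supremum of $|\chi_{i+1}(x',\cdot)|$ on $[y-1,y+1]$. Since $U$ is monotone, adding $\chi_{i+1}$ to it can change membership in the set (3) only when $|q-q_0|\le a$. For such $q$, (14) gives

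$$(U+\chi_{i+1})(x',b-D(x',q))=q_0+\chi_{i+1}(x',y')+O(Lr^2a).$$

Hence

$$\Phi(U+\chi_{i+1})(x',b)=q_0+\chi_{i+1}(x',y')+O(L^3\rho r^4).$$

Averaging over fold $i$ and using (13) and (15), we obtain

$$\big|\hat{\mathcal T}_i(U+\chi_{i+1})-\mathcal TU-\chi_i\big|\lesssim\frac{Lr^2}{\sqrt n}+L^6\rho r^4.\tag{16}$$

At points that are not deep, the left side is $O(L^2\rho)$ by (4), and $r\gtrsim1/L$. So (16) holds everywhere.

*5) Comparison.* For large $C'$, the margin in Lemma 4 is at least twice the error in (16). Lemma 1(b) places $\hat p_i$ between the corrected tables $U^-+\chi_i^-$ and $U^++\chi_i^+$. Finally, $j_0\lesssim L$ and $|\chi_i^\pm|\lesssim L^4\rho r^2$ everywhere. ∎

We can now bound the regret.

**Theorem 2.** *Under (A1)–(A3), for all $S\ge1$, $B\ge1$, $T\ge2$ and every initial state, the algorithm satisfies*

$$R_T\lesssim\ell^5\log T+\ell^{14}\,\frac S{B^3}\log\Big(1+\frac TS\Big),\qquad\ell\asymp\log(S(B+2)).$$

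*Proof.* Consider slots $n+1,\dots,2n$, and condition on the data that define their table. We always have $\Delta_t\lesssim1$.

Suppose that $n<n_0$. On the event of Lemma 6, Lemma 1(c) gives $\Delta_t\lesssim\ell^5/n+r(y_t)^{7/2}$. By Lemma 5(a), the block has expected regret $O(\ell^5+n/B^3)$, including the failure event. These blocks contribute

$$O\big(\ell^5\log T+\min(T,n_0)/B^3\big).$$

Suppose that $n\ge n_0$. Define $L_n$ by $n=C_1SL_n^{14}$, and let $\ell\le L\le L_n$. On the event of Lemma 7, Lemma 5(a) applies with $\varepsilon\lesssim L/\sqrt n$. The conditional regret of the block is then at most a constant times

$$L^2+L^{14}\frac Sn\Big(L^2+\frac n{B^3}\Big)\lesssim L^2+L^{14}\frac S{B^3}.$$

This bound fails with probability at most $e^{-L}$. Also $ne^{-L_n}\lesssim1$, because $S\le e^{\ell/2}$. Integrating the tail over $L$ bounds the expected regret of the block by $O(\ell^2+\ell^{14}S/B^3)$. There are $O(\log(1+T/S))$ such blocks.

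Since $\min(T,n_0)\lesssim\ell^{14}S\log(1+T/S)$, the theorem follows. ∎

*Remark.* By Theorem 1 and the construction in Lemma 1, $H(x,b)+p^*b$ has oscillation $O(\log(B+2))$. Theorem 2 therefore remains true if the terms in $H$ in (2) are replaced by $p^*(b_1-b_{T+1})$. In particular, from a full battery it bounds $\mathbb E\sum_t\mathsf c(x_t,u_t)-TJ$.

## VII. Lower Bound and Performance Comparison

### A. A family of environments

Let the states be i.i.d. uniform, and let

$$D(x,q)=\tfrac34-\tfrac q2,\qquad P_g(g|x)=1+\theta_x\big(g-\tfrac12\big),\qquad\theta\in[-1,1]^S.$$

These systems satisfy (A1)–(A3), with $p^*\in[1/3,2/3]$. A subscript indicates dependence on $\theta$.

**Lemma 8.** *Let $b\ge3/4$ and $\theta'\ge\theta$ coordinatewise. Then*

$$u^*_{\theta'}(x,b)-u^*_\theta(x,b)\gtrsim(\theta'_x-\theta_x)\,r(b)^2.$$

*If $\theta'=\theta+h\mathbf 1$, the difference is at least $ch$.*

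*Proof.* Let $Q(b)=S^{-1}\sum_x\Phi p_\theta(x,b)$. Then

$$\mathcal T_{\theta'}p_\theta(x,y)=p_\theta(x,y)-(\theta'_x-\theta_x)\int_0^{1/2}\big(\tfrac12-g\big)\big[Q(y+g)-Q(y+1-g)\big]dg.$$

The bracket is nonnegative. For $g\le\delta/2$ and $y\in\mathcal Y$, it is at least the average over $x$ of $p_\theta(x,(y-\delta/2)^+)-p_\theta(x,y+\delta/2)$. By Lemma 3,

$$\mathcal T_{\theta'}p_\theta\le p_\theta-c(\theta'_x-\theta_x)r^2.\tag{17}$$

Harvests increase stochastically with $\theta$, so $\mathcal T_{\theta'}\le\mathcal T_\theta$ on monotone tables. By (10) and Lemma 1(b), $p_{\theta'}\le p_\theta+\alpha$ for every $\alpha>0$. Hence $p_{\theta'}\le\mathcal T_{\theta'}p_\theta$, and (17) gives $p_\theta-p_{\theta'}\gtrsim(\theta'_x-\theta_x)r^2$.

Now let $\theta'=\theta+h\mathbf 1$. For small $\alpha$,

$$\Phi(p_\theta-\alpha)(x',y+g)\le\Phi p_\theta(x',y+g)-\alpha+C\alpha r(y)^2.$$

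This follows from Lemma 3 where $r$ is small, and it is trivial elsewhere. By (17), Lemma 1(b) applies to $p_\theta-\alpha$ with $\alpha=c'h$ and $c'$ small. Thus $p_\theta-p_{\theta'}\ge c'h$.

For $b\ge3/4$, the optimal action is $D(x,q)$ with $q=p(x,b-D(x,q))$. Since $p$ is Lipschitz, lowering it by at least $a$ on $[b-1,b]\cap\mathcal Y$ lowers $q$ by at least $ca$. This proves both claims. ∎

### B. The lower bound

**Theorem 3.** *For all $S\ge1$, $B\ge1$, $T\ge2$, every initial state and every learning policy, some $\theta$ gives*

$$R_T\gtrsim\log T+\frac S{B^3}\log\Big(1+\frac TS\Big).$$

*Proof.* Give a scalar parameter the prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Let $v_m$ be its posterior variance after $m$ harvests. The van Trees inequality [18] bounds the Bayes squared error below by the reciprocal of the sum of the prior and sample Fisher informations. Here it gives

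$$\mathbb Ev_m\ge(\pi^2+m/6)^{-1}.$$

Comparison with the estimator $12(\bar g-\frac12)$, where $\bar g$ is the sample mean, gives $\mathbb Ev_m^2\lesssim(1+m)^{-2}$. By the Paley–Zygmund inequality,

$$\Pr\big(v_m\ge c/(1+m)\big)\ge c.\tag{18}$$

We will also use that a function increasing with slope at least $a$ multiplies variance by at least $a^2$.

*A common parameter.* Let all $\theta_x$ equal one draw from the prior. If $g_{t-1}\ge3/4$, then $b_t\ge3/4$. Lemmas 1(c) and 8 give, for $t\ge2$,

$$\mathbb E\Delta_t\gtrsim\mathbb E\big[\mathbf 1\{g_{t-1}\ge\tfrac34\}\,v_{t-1}\big]\ge\tfrac18\mathbb Ev_{t-2}\gtrsim1/t.$$

For the middle step, fix the value of $g_{t-1}$ in the posterior mean, which makes it an estimator based on $t-2$ harvests, and use $P_g\ge1/2$. Hence

$$\sup_\theta R_T\gtrsim\log T.\tag{19}$$

*Independent parameters.* Now draw the $\theta_x$ independently from the prior. They remain independent under the posterior. Let $\bar v_t$ be the average over $x$ of their posterior variances before slot $t$. Given the sequence of states, these variances are independent, and at least half of the states have been visited at most $2t/S$ times. By (18) and Hoeffding's inequality,

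$$\Pr\big(\bar v_t\ge cS/(S+t)\big)\ge1-e^{-cS}.$$

Let $E_t=\{r(y_{t-1})>r_1,\ g_{t-1}\ge3/4\}$. This event is determined by the learner's history, and $\Pr(E_t)\ge\frac18\Pr(r(y_{t-1})>r_1)$. On $E_t$, Lemma 8 shows that the optimal action increases in $\theta_{x_t}$ with slope at least $c$. Condition on the history, on $x_t$, and on the other coordinates of $\theta$. Since $x_t$ is uniform and independent of the past,

$$\mathbb E\Delta_t\gtrsim\mathbb E[\mathbf 1_{E_t}\bar v_t]\gtrsim\frac S{S+t}\big(\Pr(E_t)-e^{-cS}\big).$$

Let $R^{(n)}$ be the Bayes regret in slots $n+1,\dots,2n$. Summing over these slots and applying Lemma 5(b) gives

$$R^{(n)}\ge\frac{cS}{S+n}\Big(\frac{cn}{B^3}-C-CR^{(n)}-Cne^{-cS}\Big).$$

The term $R^{(n)}$ on the right accounts for a learner that stays away from the endpoints. Since $S/(S+n)\le1$ and $Se^{-cS}\lesssim1$, rearranging gives

$$R^{(n)}\ge c\min(n,S)/B^3-C.$$

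Summing over the powers of two $n\le T/2$ yields

$$\sup_\theta R_T\ge c\,\frac S{B^3}\log\Big(1+\frac TS\Big)-C\log T.$$

Adding a large constant multiple of (19) proves the theorem. ∎

### C. Comparison with row-by-row learning

The algorithm of [1] starts from a zero post-decision table and updates only the row of the current environment state. Consider any greedy scheme with these two properties on the family above, with $S,T\ge2$.

On its first visit to a state with $b_t\ge3/4$, the scheme draws $3/4$. By Lemmas 1(a) and 3, the optimal price is at least $p(x,B-\delta)\gtrsim1$, so that slot has $\Delta_t\gtrsim1$. The expected number of such visits is at least $c\min(S,T)$.

The regret of the scheme is therefore at least $c\min(S,T)$ for every $B$. When $B=S^{1/3}$ and $T=S$, this is linear in $T$, while the bound of Theorem 2 is polylogarithmic.

## VIII. Conclusion

We determined the minimax regret of learning to offload and autoscale in a convex energy harvesting edge system, up to polylogarithmic factors in $S$ and $B$. The problem has effective dimension $1+S/B^3$. The balance price must always be learned, while the remaining statistics of the environment matter only near an empty or full battery. Storage thus reduces the cost of learning at a cubic rate, and no algorithm can improve this rate.

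We did not optimize the logarithmic powers or the dependence on $\delta$, and we did not analyze the computational cost of Step 3. The proofs use the curvature of the cost and a harvest density bounded below. Integer server counts, harvests that vanish at night, and networks of sites with separate batteries remain open.
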